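\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Blocking Bandits Beyond $1-1/e$:\\ An Efficient Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a blocking bandit, an arm that has been played cannot be used again until its delay has elapsed. The best known polynomial-time guarantee, for planning and for learning, is the asymptotic factor $1-1/e$ of Basu, Sen, Sanghavi and Shakkottai. We raise it to $1-\eps$ for every $\eps>0$. With $K$ arms and known rewards, a deterministic algorithm finds one schedule that earns at least $(1-\eps)\OPT-2K$ at every horizon. Its running time is $2^{\tilde O(\eps^{-6})}$ times a fixed polynomial in the input length. Under the exponential time hypothesis, the exponent must grow as a power of $1/\eps$. With unknown rewards and delays, we obtain $(1-\eps)$-regret $O(\eps^{-2}K\log(2K))$, independently of the horizon, the reward gaps and the delays. Finally, under the randomized exponential time hypothesis, the best worst-case regret against the exact optimum that polynomial time permits is $T/(\log T)^{\Theta(1)}$, for horizon $T$ and at most $\sqrt T$ arms.
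\end{abstract}

\section{Introduction}\label{sec:intro}
A recommender should not show the same item twice in quick succession, and a server that has accepted a job cannot take another until it is done. Basu, Sen, Sanghavi and Shakkottai~\cite{bsss} introduced \emph{blocking bandits} to model such constraints. Each of $K$ arms has a mean reward $\mu_i$ and a delay $D_i$. At most one arm is played per time slot, two plays of arm $i$ must be at least $D_i$ slots apart, and the player wants a large total reward over $T$ slots.

Basu et al.\ showed that exact optimization is hard even when the rewards are known. They proved that always playing the best available arm (\emph{Oracle Greedy}) earns a $1-1/e-O(1/T)$ fraction of the optimum, and they gave a logarithmic bound on the $(1-1/e)$-regret of its UCB version. The model has since been extended in several directions, but to our knowledge the factor $1-1/e$ has not been improved. We show that no constant loss is necessary, in either planning or learning.

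\medskip\noindent\textbf{Illustrative Example:} The following instance scales up the examples in~\cite{bsss}. Let $m$ be even. Take $m$ arms with reward $1$ and delay $2m$, and one arm with reward $1/2$ and delay $2$. Oracle Greedy spends the $m$ good arms in a row and can then fill only half of the next $m$ slots, so it earns $5/8$ per slot. It is better to give every second slot to the arm with the short delay, and to spread the other arms over the slots that remain. This earns $3/4$ per slot. Our algorithm works in the same order. It first chooses a pattern for the arms with short delays, and then fills the holes with the arms that have long delays.

\subsection{Main Contributions}
\noindent 1. \textbf{Approximation Scheme:} Our main result (Theorem~\ref{thm:main}) replaces the ratio $1-1/e-O(1/T)$ by $1-\eps-O(1/T)$. The algorithm is deterministic, does not need the horizon, and accepts delays written in binary. Its running time is singly exponential in a power of $1/\eps$. The main difficulty in achieving this is that the short delays, and the number of arms having them, can be exponential in $1/\eps$, so enumerating their schedules takes doubly exponential time. We avoid this by tracking each arm on a clock whose resolution is proportional to its delay.

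\smallskip\noindent 2. \textbf{Hardness of Approximation:} A polynomial dependence on $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$. Under the exponential time hypothesis, the optimal dependence is $2^{(1/\eps)^{\Theta(1)}}$ (Theorems~\ref{thm:hard} and~\ref{thm:main}).

\smallskip\noindent 3. \textbf{Regret Upper Bound:} We give a learner with $(1-\eps)$-regret $O(\eps^{-2}K\log(2K))$ at all horizons (Theorem~\ref{thm:regret}). Like UCB Greedy, it is told neither the rewards nor the delays. The bound in~\cite{bsss} is against the weaker benchmark $(1-1/e)\OPT$ and depends on the reward gaps.

\smallskip\noindent 4. \textbf{Regret against the Exact Optimum:} For $K\le\sqrt T$, our learner attains regret $O(T/(\log T)^{1/7})$ against $\OPT$ itself in polynomial time (Corollary~\ref{cor:exact}). Under the randomized exponential time hypothesis, only the power of the logarithm can be improved (Theorem~\ref{thm:lower}).

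\subsection{Connections to Existing Frameworks}
\noindent 1. \textbf{Extensions of Blocking Bandits:} Later work added contexts~\cite{contextual}, stochastic delays~\cite{atsidakou} and matroid constraints~\cite{matroid}. The last of these attains $1-1/e$ for every matroid. These papers widen the model without improving the ratio for the basic problem. Earlier, Sgall, Shachnai and Tamir~\cite{sst} gave constant-factor approximations for the planning problem, under the name of periodic scheduling with obligatory vacations.

\smallskip\noindent 2. \textbf{Recharging Bandits:} Kleinberg and Immorlica~\cite{ki} gave an approximation scheme for rewards that are \emph{concave} increasing functions of the time since the last play. Blocking corresponds to a step function, so their theorem does not cover it. We borrow their idea of discarding a band of intermediate arms to separate two time scales. For general nondecreasing rewards and one play per slot, the best ratio we know of is again $1-1/e$~\cite{pcs}. Simchi-Levi, Zheng and Zhu~\cite{szz} ask for the best polynomial-time ratio in that model. We settle the blocking case.

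\smallskip\noindent 3. \textbf{Pinwheel Scheduling:} Here each task must recur \emph{at least} once per period. Kleinberg and Mishra~\cite{km} give an approximation scheme for this feasibility problem, and theirs is the closest algorithm to ours. It relaxes the periods by a factor $1+\eps$, and its running time bound is a tower of height $O(1/\eps)$. It also inserts idle slots at regular intervals to make room for intermediate tasks. We use the same operation to repair rounding errors. Our lower bounds rest on the strong NP-completeness of dense pinwheel scheduling, proved by Kobayashi, Lin and Swernofsky~\cite{kls}.

\smallskip\noindent 4. \textbf{Perfectly Periodic Schedules:} Tasks with large periods can be packed with little waste by rounding the periods into a few chains under divisibility~\cite{holte,bnp,bamboo}. Lemma~\ref{lem:long} is a version of this known construction, proved in the form we need.

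\section{Problem Definition}
A play of arm $i\in[K]$ returns an independent sample from a distribution on $[0,1]$ with mean $\mu_i$. The delays $D_i$ are positive integers. We write $D=\max_iD_i$ and $M=\sum_i\mu_i\le K$. In the planning problem the $\mu_i$ are rational, and $|I|$ is the length of the instance in binary. The base of $\log$ is $2$.

\medskip\noindent\textbf{Blocking:} A \emph{word} is a finite or infinite sequence over $[K]\cup\{-\}$, where `$-$' marks an idle slot. It is \emph{feasible} if, for every $i$, any two plays of arm $i$ are at least $D_i$ slots apart. Voluntary idling is only a convenience. If a slot is idle while some arm is available, we may play that arm and cancel its next planned play, if there is one. This preserves feasibility and lowers the reward of no prefix.

\medskip\noindent\textbf{Optimization:} The reward $r(\sigma)$ of a finite word is the sum of the means of its plays. MAXREWARD asks for a feasible word of length $T$ with the largest reward, and we denote that reward by $\OPT(T)$.

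\medskip\noindent\textbf{$\alpha$-Regret:} A learner sees which arms are available and observes the rewards of its own plays. Its $\alpha$-regret $R^\alpha_T$ is $\alpha\,\OPT(T)$ minus its expected reward in the first $T$ slots.

\medskip
To \emph{trim} a feasible word is to replace the first play of each arm by an idle slot.

\begin{lemma}\label{lem:trim}
(a) Trimming costs at most $M$. A trimmed word of length $T$ plays arm $i$ at most $T/D_i$ times, and appending it to any finite feasible word gives a feasible word.

(b) The limit $\rho=\lim_{T\to\infty}\OPT(T)/T$ exists, and $\rho T\le \OPT(T)\le\rho T+M$ for all $T$.
\end{lemma}
\begin{proof}
Trimming removes at most one play per arm. Afterwards, the $k$-th play of arm $i$ is in a slot later than $kD_i$. This gives (a). Since $\OPT$ is subadditive, Fekete's lemma shows that $\rho$ exists and equals $\inf_T\OPT(T)/T$. Repeating a trimmed optimal word of length $T$ gives $\rho\ge(\OPT(T)-M)/T$.
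\end{proof}

\section{Scheduling with Known Rewards}
\subsection{Hardness of Approximating MAXREWARD}
We begin with the limits on any approximation scheme. We use the exponential time hypothesis (ETH) in the form that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm. The randomized ETH says the same of bounded-error randomized algorithms. The following bound holds even if the scheme is allowed pseudo-polynomial time and a large additive loss.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Suppose that, for some constant $\gamma$, an algorithm given $\eps$, $T$ and an instance with unit rewards runs in time $O\big((F(\eps)KDT)^{\gamma}\big)$ and outputs a feasible word of length $T$ with reward at least
\[(1-\eps)\OPT(T)-F(\eps)(KD)^{\gamma}.\]
If $F(\eps)=\poly(1/\eps)$, then $\mathrm{P}=\mathrm{NP}$. If $F(\eps)=2^{O(\eps^{-c})}$, then ETH is false.
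\end{theorem}

The proof is in Appendix~\ref{app:hard}. As in~\cite{bsss}, we reduce from dense pinwheel scheduling. The argument there yields one idle slot per $\prod_iD_i$ slots on a NO instance. We show that there is one in every $O(D^4)$ slots, which makes the gap inverse polynomial.

\subsection{$(1-\eps)$-Approximation of MAXREWARD}
\begin{theorem}[Main theorem]\label{thm:main}
There is a deterministic algorithm that, given an instance $I$ and $\eps\in(0,1/2]$, runs in time
\[2^{O(\eps^{-6}\log^3(1/\eps))}\cdot\poly(|I|)\]
and outputs a description of an infinite feasible word with the following guarantee. For every $T\ge1$, its first $T$ slots have reward at least
\[(1-\eps)\rho T-M\;\ge\;(1-\eps)\OPT(T)-2M .\]
The arm in any given slot is found with one table lookup and at most $K$ congruence tests.
\end{theorem}

If arm $1$ has the largest mean, then $\OPT(T)\ge\mu_1T/D_1$ and $M\le K\mu_1$. The approximation ratio is therefore at least $1-\eps-2KD_1/T$. The ratio proved in~\cite{bsss} is $1-1/e-KD_1/(\mu_1T)$.

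\medskip\noindent\textbf{Proof Sketch:} The complete proof is in Appendix~\ref{app:main} and has three steps. Let $q=\Theta(1/\eps)$.

First, for one of $q$ cutoffs $L\le q^{4q}$, the arms with delay in $(L,q^4L]$ contribute little and can be dropped. We call the arms below this band \emph{short} and those above it \emph{long}. By mixing two blocks of an optimal word, we show that the short arms may follow a pattern of period $O(q^2L)$ that leaves enough idle slots for the long arms.

Second, we find such a pattern. For an arm with a large delay $D_i$, we divide time into cells of length $\Theta(D_i/q)$ and record only the cell in which each play falls. After rounding there are $\poly(q)$ types of arms, and the recent history of a type is described by $O(q)$ counters. A dynamic program optimizes over these counters. Its solution may play an arm slightly too soon. Inserting one idle slot after every $q$ slots corrects this for all delays at once.

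Third, a fractional knapsack chooses the frequencies of the long arms. Each long arm then receives an arithmetic progression inside the idle slots of the pattern.

\subsection{Optimality Gap}
We record two limits on simpler guarantees. The first shows that a schedule serving all horizons needs an additive loss of order $K$.

\begin{proposition}\label{prop:additive}
Let $\eps\le1/24$. In the example of Section~\ref{sec:intro}, which has $K=m+1$ arms, every infinite feasible word earns at most $(1-\eps)\OPT(T)-m/16$ for some $T\in\{m,2m\}$.
\end{proposition}
\begin{proof}
We have $\OPT(m)=m$ and $\OPT(2m)=3m/2$. Suppose that $d$ of the first $m$ slots are not given to arms of reward $1$. The loss at $T=m$ is at least $d/2$. By $T=2m$ the arm with delay $2$ has been played at most $d+m/2$ times, so the loss there is at least $m/4-d/2$. One of the two losses is at least $m/8$, while $\eps\,\OPT(T)\le m/16$.
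\end{proof}

The analysis in~\cite{bsss} compares with a linear program whose value per slot tends to $\max\{\sum_i\mu_ix_i: 0\le x_i\le1/D_i,\ \sum_ix_i\le1\}$. No such comparison can prove Theorem~\ref{thm:main}. This is why we relax only the long arms.

\begin{proposition}
On some instance with two arms, $\rho$ is at most $9/10$ of this linear programming value.
\end{proposition}
\begin{proof}
Take unit rewards and delays $2$ and $3$, so that the program has value $5/6$. In four consecutive busy slots the arms would have to alternate, which violates the delay $3$. Hence $\rho\le3/4$.
\end{proof}

\section{Scheduling with Unknown Rewards}
\subsection{Explore-and-Plan Algorithm}
Algorithm~\ref{alg:learn} follows the standard pattern of exploring and then committing, in phases of doubling length. Every segment it plays is trimmed, so the whole sequence is feasible by Lemma~\ref{lem:trim}.

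\begin{algorithm}[h]
\caption{Explore-and-Plan with accuracy $\eps$}\label{alg:learn}
\begin{algorithmic}[1]
\State Set $\delta=\eps/5$ and $s=\lceil1/\delta\rceil$. Play each arm once, then idle for $s+1$ slots.
\For{$k=0,1,2,\dots$}
\State Let $\mathcal A_k=\{i:D_i\le s2^k\}$, and let $G_i=K\lceil D_i/K\rceil$ for $i\in\mathcal A_k$.
\State Form the word of length $2^k$ with each $i\in\mathcal A_k$ in positions $i,\,i+G_i,\,i+2G_i,\dots$
\State \textbf{Explore:} trim this word and play it. Say arm $i$ gets $n_i$ plays, with total reward $S_i$.
\State Set $\hat\mu_i=\lfloor S_i\rfloor/(n_i+2)$ for $i\in\mathcal A_k$.
\State Apply Theorem~\ref{thm:main} to the arms $\mathcal A_k$, with means $\hat\mu_i$ and accuracy $\delta$.
\State \textbf{Exploit:} trim the first $s2^k$ slots of the result and play them.
\EndFor
\end{algorithmic}
\end{algorithm}

Phase $k$ begins after $K+(s+1)2^k$ slots. By then every arm with $D_i\le s2^k$ has been seen to become available after its initial play. The learner therefore knows $\mathcal A_k$ and the delays of its members. If $\mathcal A_k$ is empty, the phase is idle.

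\subsection{Analysis of Explore-and-Plan}
\begin{theorem}\label{thm:regret}
For every instance, every $\eps\in(0,1/2]$ and every $T\ge1$, Explore-and-Plan satisfies
\[R_T^{1-\eps}=O\!\left(\frac{K\log(2K)}{\eps^2}\right),\]
with an absolute implied constant. It calls the planner at most $1+\log T$ times in the first $T$ slots.
\end{theorem}

\noindent\textbf{Proof Sketch:} The complete proof is in Appendix~\ref{app:regret}. An arm with a large delay can be sampled only rarely, so its estimate is poor. But every schedule also uses that arm rarely, and the two effects cancel. As a result, the estimation error of a phase with optimal reward $x$ is $O(\sqrt{xsK\log(2K)})$, whatever the delays are. The planner is run with accuracy finer than $\eps$, and the surplus pays for this error once $x$ is large. The errors of the earlier phases form a geometric series.

\medskip
The absence of $T$ from the bound relies on this surplus. To compete with $\OPT(T)$ itself, we let $\eps$ decrease with the horizon.

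\begin{corollary}\label{cor:exact}
Suppose $T\ge2$ is known and $K\le\sqrt T$. Then regret $R^1_T=O(T/(\log T)^{1/7})$ is attainable in total time $T^{1+o(1)}\poly(K)$. Without a limit on running time, $R^1_T=O((K\log(2K))^{1/3}T^{2/3})$ is attainable.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:regret} gives $R_T^1\le\eps T+O(\eps^{-2}K\log(2K))$. For the first claim take $\eps=\Theta((\log T)^{-1/7})$. Each planner input has $O(K\log T)$ bits, and the exponential factor in Theorem~\ref{thm:main} is $2^{o(\log T)}$. For the second claim take $\eps=(K\log(2K)/T)^{1/3}$ if this is at most $1/2$, and use $R^1_T\le T$ otherwise.
\end{proof}

\subsection{Regret Lower Bound}
The dependence on $K$ in Theorem~\ref{thm:regret} is optimal up to the logarithm. When all delays are $1$ and $T\ge K\ge2$, every learner has $R^1_T\ge c_0\sqrt{KT}$ on some Bernoulli instance, for an absolute constant $c_0>0$~\cite{auer}. For $\eps\le c_0/2$, taking $T=\lceil c_0^2K/(4\eps^2)\rceil$ gives $R^{1-\eps}_T=\Omega(K/\eps)$.

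The difference between the two bounds of Corollary~\ref{cor:exact} is forced by computation.

\begin{theorem}\label{thm:lower}
Assume the randomized ETH. There is a constant $C$ such that no randomized learner with total running time $\poly(T)$ satisfies $R^1_T\le T/(\log T)^C$ for all sufficiently large $T$ and all instances with $K,D\le(\log T)^C$. This holds even if the learner is given $T$, the delays and the means.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
Blocking bandits can be planned and learned to within any constant accuracy in polynomial time. Under ETH, the cost of planning to accuracy $\eps$ is $2^{(1/\eps)^{\Theta(1)}}$. The constants in our scheme are too large for practical use, and the best power of $1/\eps$ in the exponent is undetermined. The optimal $(1-\eps)$-regret lies between $K/\eps$ and $K\log(2K)/\eps^2$. We also leave open whether the additive loss can be removed when the horizon is known, and whether the scheme extends to all nondecreasing recharging rewards.

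\begin{thebibliography}{99}\small
\bibitem{atsidakou} A.~Atsidakou, O.~Papadigenopoulos, S.~Basu, C.~Caramanis and S.~Shakkottai. Combinatorial blocking bandits with stochastic delays. arXiv:2105.10625, 2021.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{bnp} A.~Bar-Noy, A.~Nisgav and B.~Patt-Shamir. Nearly optimal perfectly periodic schedules. \emph{Distributed Computing}, 15, 2002.
\bibitem{contextual} S.~Basu, O.~Papadigenopoulos, C.~Caramanis and S.~Shakkottai. Contextual blocking bandits. In \emph{AISTATS}, 2021.
\bibitem{bsss} S.~Basu, R.~Sen, S.~Sanghavi and S.~Shakkottai. Blocking bandits. In \emph{NeurIPS}, 2019. arXiv:1907.11975.
\bibitem{bamboo} L.~G\k{a}sieniec, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min and T.~Radzik. Bamboo garden trimming problem. In \emph{SOFSEM}, 2017.
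\bibitem{holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky and D.~Varvel. The pinwheel: a real-time scheduling problem. In \emph{HICSS}, 1989.
\bibitem{ki} R.~Kleinberg and N.~Immorlica. Recharging bandits. In \emph{FOCS}, 2018.
\bibitem{km} R.~Kleinberg and A.~Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
\bibitem{kls} Y.~Kobayashi, B.~Lin and J.~Swernofsky. Dense pinwheel packing is strongly NP-complete. arXiv:2609.20075, 2026.
\bibitem{matroid} O.~Papadigenopoulos and C.~Caramanis. Recurrent submodular welfare and matroid blocking bandits. arXiv:2102.00321, 2021.
\bibitem{pcs} O.~Papadigenopoulos, C.~Caramanis and S.~Shakkottai. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. arXiv:2205.14790, 2022.
\bibitem{sst} J.~Sgall, H.~Shachnai and T.~Tamir. Periodic scheduling with obligatory vacations. \emph{Theoretical Computer Science}, 410, 2009.
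\bibitem{szz} D.~Simchi-Levi, Z.~Zheng and F.~Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.
\end{thebibliography}

\appendix
\section{Proof of Hardness of Approximation, Theorem~\ref{thm:hard}}\label{app:hard}
A list $(D_1,\dots,D_K)$ is \emph{dense} if $\sum_i1/D_i=1$. This forces $K\le D$. A dense list is a \emph{YES instance} if there are pairwise disjoint residue classes $t_i+D_i\mathbb Z$, $i\in[K]$, and a \emph{NO instance} otherwise. In a YES instance these classes partition $\mathbb Z$. We use one external result.

\begin{theorem}[{\cite[Theorem 1.1 and Lemma 2.2]{kls}}]\label{thm:kls}
Deciding whether an explicitly given dense list is a YES instance is NP-complete, even when its entries are written in unary.
\end{theorem}

In particular, there is a constant $b$ such that a 3-CNF formula on $n\ge2$ variables can be mapped in polynomial time to a dense list with $D\le n^b$, which is a YES instance exactly when the formula is satisfiable.

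It is well known that infinite schedules of dense instances are exactly periodic~\cite{holte}. The next lemma is a finite version of this fact.

\begin{lemma}\label{lem:gap}
Take a dense list as the delays, give every arm reward $1$, and let $H=(D^2+1)^2$. On a YES instance, $\OPT(T)=T$ for all $T$. On a NO instance, every feasible word of length $T$ has at least $\lfloor T/H\rfloor$ idle slots.
\end{lemma}
\begin{proof}
On a YES instance, play each arm on its residue class. For the second claim, suppose that a feasible word of length $H$ has no idle slot. It suffices to show that the list is then a YES instance.

Say that a play of arm $i$ in slot $t$ \emph{covers} the slots $t,\dots,t+D_i-1$. Let arm $i$ have $n_i$ plays, and let $u_i$ be the number of slots in $[1,H]$ that they do not cover. The intervals covered by these plays are disjoint, and all but the last lie inside $[1,H]$. Hence $u_i\le H-(n_i-1)D_i$, and
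\[\sum_i\frac{u_i}{D_i}\le H\sum_i\frac1{D_i}-\sum_in_i+K=K .\]
So $\sum_iu_i\le KD\le D^2$. Divide $[1,H]$ into $D^2+1$ intervals of length $D^2+1$. In one of them, call it $J$, every slot is covered by every arm.

Let $t_i$ be the play of arm $i$ that covers the first slot of $J$. If arm $i$ is played at $t$ and $t+D_i\in J$, then $t+D_i$ is covered by a play in $(t,t+D_i]$. By feasibility, that play is at $t+D_i$. By induction, arm $i$ is played in every slot of $J\cap(t_i+D_i\mathbb Z)$. If the classes of two distinct arms $i,i'$ intersected, they would intersect inside $J$, because $\mathrm{lcm}(D_i,D_{i'})\le D^2$. Two arms would then share a slot. The classes are therefore pairwise disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may take $\gamma$ to be an integer, and replace $F$ by an explicit positive integer upper bound of the same form. Given a dense list, set
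\[\eps=\frac1{4H},\qquad \Gamma=F(\eps)(KD)^\gamma,\qquad T=4H\Gamma,\]
and run the algorithm. On a YES instance its output has at most $\eps T+\Gamma=2\Gamma$ idle slots. On a NO instance it has at least $4\Gamma$, by Lemma~\ref{lem:gap}. This decides the instance in time $\poly(F(\eps),D)$, where $1/\eps=O(D^4)$.

If $F$ is polynomial, Theorem~\ref{thm:kls} gives $\mathrm P=\mathrm{NP}$. If $F(\eps)=2^{O(\eps^{-c})}$ with $c=1/(8b)$, then 3-SAT is decided in time $2^{O(\sqrt n)}$.
\end{proof}

\section{Proof of $(1-\eps)$-Approximation of MAXREWARD, Theorem~\ref{thm:main}}\label{app:main}
Let $q=\lceil7/\eps\rceil$. For each $j\in\{0,\dots,q-1\}$ define
\[L=q^{4j},\qquad B=qL,\qquad N=q(B+L)=qB+B,\qquad P=N+N/q+L=(q^2+2q+2)L .\]
Then $qP\le q^4L\le q^{4q}$, so $\log N=O(q\log q)$. Arm $i$ is \emph{short} if $D_i\le L$, and \emph{long} if $D_i>q^4L$.

For $n\in\{0,\dots,N\}$, let $f(n)$ be the largest reward of a feasible word of length $N$ that uses only short arms and has at most $n$ plays. Let
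\begin{equation}\label{eq:knap}
g(n)=\max\Big\{\sum_{i\text{ long}}\mu_ix_i\;:\;0\le x_i\le\frac1{D_i},\quad\sum_{i\text{ long}}x_i\le\frac{N-n}{P}\Big\}.
\end{equation}
This is a fractional knapsack, solved by taking the arms in decreasing order of $\mu_i$. All of these quantities depend on $j$, which we omit from the notation.

\medskip\noindent\textbf{Reduction to Two Time Scales.}
\begin{lemma}\label{lem:scales}
For some $j$ and $n$, we have $f(n)/P+g(n)\ge(1-1/q)^4\rho$.
\end{lemma}
\begin{proof}
Assume $\rho>0$. Let $T$ be a power of $q$ with $T\ge\max\{q^{4q},\,qM/\rho\}$, and let $\sigma$ be a trimmed optimal word of length $T$. By Lemma~\ref{lem:trim}, $r(\sigma)\ge(1-1/q)\rho T$, and the fraction $y_i$ of slots given to arm $i$ is at most $1/D_i$.

The $q$ bands $(q^{4j},q^{4j+4}]$ are disjoint. Fix $j$ such that the arms with delay in its band earn at most $r(\sigma)/q$. Let $v=\sum_{i\text{ short}}\mu_iy_i$ and $u=\sum_{i\text{ short}}y_i$. Then
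\begin{equation}\label{eq:split}
v+\sum_{i\text{ long}}\mu_iy_i\ge(1-1/q)^2\rho,\qquad\sum_{i\text{ long}}y_i\le1-u .
\end{equation}

Erase from $\sigma$ all plays of arms that are not short, and cut the result into blocks of length $B$. Let block $k$ have reward $v_k$ and $n_k$ plays. Consider the linear program
\[\max\sum_k\lambda_kv_k\quad\text{subject to}\quad\lambda\ge0,\quad\sum_k\lambda_k=1,\quad\sum_k\lambda_kn_k=uB .\]
Uniform weights are feasible and have value $vB$. There are two equality constraints, so some optimal solution is supported on at most two blocks. Call them blocks $1$ and $2$, with $v_1\ge v_2$ and weights $\lambda$ and $1-\lambda$.

Take $\lceil q\lambda\rceil$ copies of block $1$ and $q-\lceil q\lambda\rceil$ copies of block $2$. Their total reward is at least $qBv$, because we rounded toward the better block. Their total number of plays is
\[n=qBu+(\lceil q\lambda\rceil-q\lambda)(n_1-n_2)\le qBu+B .\]
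Concatenate these $q$ blocks, with $L$ idle slots after each. The result has length $N$, and it is feasible because short arms have delay at most $L$. Thus
\[f(n)\ge qBv,\qquad N-n\ge qB(1-u).\]
By~\eqref{eq:split} and $qB\le P$, the vector $x_i=(qB/P)\,y_i$ is feasible in~\eqref{eq:knap}. Hence
\[\frac{f(n)}P+g(n)\ge\frac{qB}{P}\,(1-1/q)^2\rho .\]
Finally, $qB/P=q^2/(q^2+2q+2)\ge(1-1/q)^2$, since $(q-1)^2(q^2+2q+2)=q^4-q^2-2q+2\le q^4$.
\end{proof}

\medskip\noindent\textbf{Scheduling the Short Arms.}
\begin{lemma}\label{lem:short}
Fix $j$. In time $2^{O(q^6\log^3q)}\poly(|I|)$ one can compute, for every $n\in\{0,\dots,N\}$, a feasible word $W_n$ of length $N+N/q$ that uses only short arms, has at most $n$ plays, and satisfies $r(W_n)\ge(1-1/q)^2f(n)$.
\end{lemma}
\begin{proof}
If $n=0$, or if no short arm has positive mean, the idle word suffices. Otherwise let $\mu^*>0$ be the largest mean of a short arm, so that $f(n)\ge\mu^*$.

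\emph{Types.} Discard the short arms with $\mu_i<\mu^*/(qN)$. In a word of length $N$ this loses at most $\mu^*/q\le f(n)/q$. Round each remaining mean down to the form $\mu^*(1-1/q)^k$ with $k\ge0$ an integer. There are $O(q\log N)$ rounded values. Some feasible word of length $N$ on the remaining arms, with at most $n$ plays, has rounded reward at least $(1-1/q)^2f(n)$.

For each remaining arm $i$, let $h$ be the least number in $\{1,2,4,\dots\}$ with $D_i/h<6q$, and let $w=\lfloor D_i/h\rfloor$. Then
\begin{equation}\label{eq:hw}
wh\le D_i<(w+1)h,\qquad 1\le w<6q,\qquad\text{and either } h=1\text{ or }w\ge3q .
\end{equation}
The \emph{type} of the arm consists of $h$, $w$ and its rounded mean. Since $h\le L$, the number of types is $Q=O(q^2\log^2N)$. Let $m_\theta$ be the number of arms of type $\theta$.

The \emph{cells} of a type with parameters $(h,w)$ are the intervals $\{kh+1,\dots,(k+1)h\}$, $k\in\mathbb Z$. A \emph{type word} is a sequence of $N$ symbols, each a type or `$-$', and its reward is the sum of the rounded means. It is \emph{admissible} if, for every type $\theta$ with parameters $(h,w)$, any $w$ consecutive cells of $\theta$ contain at most $m_\theta$ occurrences of $\theta$.

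\emph{Feasible words give admissible type words.} Any $w$ consecutive cells span $wh$ slots, and $wh\le D_i$ for each arm $i$ of the type. They therefore contain at most one play of each such arm. So replacing arms by their types turns a feasible word into an admissible one. In particular, the best admissible type word with at most $n$ plays has reward at least $(1-1/q)^2f(n)$.

\emph{Admissible type words give feasible words.} Assign the successive occurrences of each type $\theta$ to its $m_\theta$ arms in cyclic order. Let $t<t'$ be consecutive plays of an arm $i$ of this type. The interval $[t,t']$ contains $m_\theta+1$ occurrences of $\theta$, so it meets at least $w+1$ cells. Therefore
\[d:=t'-t\ge(w-1)h+1 .\]
Now insert an idle slot after each of the slots $q,2q,\dots,N$. The distance between the two plays becomes at least $d+\lfloor d/q\rfloor$. If $h=1$, then already $d\ge w=D_i$. If $h>1$, then~\eqref{eq:hw} gives $d\ge(3q-1)h\ge2qh$, and so
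\[d+\lfloor d/q\rfloor\ge(w-1)h+2h>D_i .\]
The new word is thus feasible. It has length $N+N/q$ and the same number of plays, and its true reward is at least the reward of the type word.

\emph{Dynamic program.} It remains to find the best admissible type word with at most $n$ plays. We build it from left to right. The state after slot $t$ records $t$, the number of plays so far, and, for each type, its number of occurrences in the cell containing $t$ and in each of the $w-1$ preceding cells.

A transition appends one symbol. It first shifts the counters of every type for which slot $t+1$ opens a new cell. If the symbol is a type $\theta$, it then increments the current counter of $\theta$, and it is allowed only if the $w$ counters of $\theta$ sum to at most $m_\theta$. Paths of length $N$ from the all-zero state correspond exactly to admissible type words. One longest-path computation in this acyclic graph therefore handles all $n$.

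A state has at most $6qQ+2$ entries, each in $\{0,\dots,N\}$. The number of states is at most
\[(N+1)^{6qQ+2}=2^{O(q^3\log^3N)}=2^{O(q^6\log^3q)} .\]
Each state has at most $Q+1$ transitions, and all numbers have $\poly(q,|I|)$ bits.
\end{proof}

\medskip\noindent\textbf{Scheduling the Long Arms.} We call a residue class modulo $P$ a \emph{lane}.

\begin{lemma}\label{lem:long}
Let $\mathcal R$ be a set of lanes, and let finitely many rationals $x_i\in(0,1/(qP)]$ satisfy $P\sum_ix_i+q\le|\mathcal R|$. There are pairwise disjoint residue classes $t_i+p_i\mathbb Z$, each inside a lane of $\mathcal R$, with
\[1/x_i\le p_i\le(1+1/q)/x_i .\]
They can be found in time polynomial in $P$ and the total bit length of the $x_i$.
\end{lemma}
\begin{proof}
Consider the numbers $a2^k$ with integers $q\le a<2q$ and $k\ge0$. The smallest is $q$, and consecutive ones have ratio at most $1+1/q$. Round $1/(Px_i)\ge q$ up to such a number $a_i2^{k_i}$, and set $p_i=Pa_i2^{k_i}$. This satisfies the required bounds.

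Group the arms by the value of $a_i$. Give group $a$ its own $\lceil\sum_{i:a_i=a}P/p_i\rceil$ lanes. There are $q$ groups, so at most $P\sum_ix_i+q\le|\mathcal R|$ lanes are used.

Fix a group $a$, and split each of its lanes into $a$ classes modulo $Pa$. Serve its arms in nondecreasing order of $k_i$. We keep the unassigned part of the lanes as a list of disjoint classes with moduli $Pa2^k$, where $k$ is at most the exponent of the next arm. The lanes have total density at least $\sum_{i:a_i=a}1/p_i$, so the list is nonempty while an arm is waiting.

To serve arm $i$, remove any class from the list. While its modulus is less than $p_i$, split it into two classes of twice the modulus, return one to the list, and continue with the other. Give the final class to arm $i$. This maintains the invariant and takes at most $k_i$ splits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
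For every $j$ and $n$, compute $W_n$ and solve~\eqref{eq:knap}. Choose the pair that maximizes $V=r(W_n)/P+g(n)$, and let $x$ be its knapsack solution. Lemmas~\ref{lem:scales} and~\ref{lem:short} give $V\ge(1-1/q)^6\rho$.

Append $L$ idle slots to $W_n$ and repeat the result forever. This is a feasible word of period $P$. Let $z_t$ be the reward of its first $t$ slots minus $t\,r(W_n)/P$. The sequence $z_t$ is periodic, so it attains its minimum at some $0\le t_0<P$. Delete the first $t_0$ slots. Every prefix of length $T$ now earns at least $T\,r(W_n)/P$.

The number of idle lanes of this word is at least
\[P-n=(N-n)+(q+2)L\ge P\sum_ix_i+q .\]
Every long arm has $x_i\le1/D_i\le1/(qP)$. Apply Lemma~\ref{lem:long} to the long arms with $x_i>0$, and play each on its class. The word stays feasible because $p_i\ge1/x_i\ge D_i$.

In the first $T$ slots, such an arm is played at least $T/p_i-1\ge(1-1/q)x_iT-1$ times. The total reward is therefore at least
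\[(1-1/q)VT-M\ge(1-1/q)^7\rho T-M\ge(1-\eps)\rho T-M .\]
By Lemma~\ref{lem:trim}(b), this is at least $(1-\eps)\OPT(T)-2M$.

The output is a table of length $P$ and at most $K$ pairs $(t_i,p_i)$. Both $P$ and the number of pairs $(j,n)$ are $2^{O(q\log q)}$, so the total time is $2^{O(q^6\log^3q)}\poly(|I|)$.
\end{proof}

\section{Proof of Regret Upper Bound, Theorem~\ref{thm:regret}}\label{app:regret}
Fix $T$, and let $\Lambda=4sK(5+\ln(2K))$. We first consider a single phase $k$. Suppose that $\tau$ of its exploitation slots lie in $[1,T]$, where $1\le\tau\le s2^k$. Let $\sigma$ be the word played in those slots, and let $\hat r$ denote reward under this phase's estimates $\hat\mu_i$. The parameter $\eta\in(0,1]$ below is used only in the analysis.

\medskip\noindent\textbf{Error of the Estimates.} In the exploration word, different arms occupy different residues modulo $K$, and $D_i\le G_i<K+D_i$. Since $i\le G_i$, arm $i\in\mathcal A_k$ has at least $\lfloor2^k/G_i\rfloor$ plays before trimming. The counts $n_i$ are thus deterministic and satisfy
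\[n_i+2\ge\frac{2^k}{K+D_i}.\]
A random variable $X\in[0,1]$ with mean $\mu$ satisfies $\E e^{\pm\eta X}\le\exp(\mu(e^{\pm\eta}-1))\le\exp(\mu(\pm\eta+\eta^2))$. By independence and Markov's inequality,
\[\Pr\big(|S_i-n_i\mu_i|>\eta n_i\mu_i+z\big)\le2e^{-\eta z}\qquad(z\ge0).\]
Let $Z=\max_{i\in\mathcal A_k}(|S_i-n_i\mu_i|-\eta n_i\mu_i)^+$. Integrating $\Pr(Z>z)\le\min\{1,2Ke^{-\eta z}\}$ gives $\E Z\le(1+\ln(2K))/\eta$. For each $i\in\mathcal A_k$,
\begin{equation}\label{eq:armerr}
|\hat\mu_i-\mu_i|\le\frac{|S_i-n_i\mu_i|+3}{n_i+2}\le\eta\mu_i+\frac{(Z+3)(K+D_i)}{2^k}.
\end{equation}

Let $\pi$ be any trimmed word of length $\tau$, with $m_i$ plays of arm $i$. Since $m_i\le\tau/D_i$, it uses only arms of $\mathcal A_k$. Since also $\sum_im_i\le\tau$, we have $\sum_im_i(K+D_i)\le2K\tau$. Summing~\eqref{eq:armerr} gives, for all such $\pi$ simultaneously,
\begin{equation}\label{eq:worderr}
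|\hat r(\pi)-r(\pi)|\le\eta\,r(\pi)+\xi,\qquad\text{where }\xi=2sK(Z+3).
\end{equation}

\medskip\noindent\textbf{Reward of One Phase.} Let $\sigma^*$ be a trimmed optimal word of length $\tau$ for the true instance. It uses only arms of $\mathcal A_k$, and $r(\sigma^*)\ge\rho\tau-K$. The estimates lie in $[0,1]$, so the additive loss of the planner is at most $2K$, and trimming costs at most $K$ more. Hence $\hat r(\sigma)\ge(1-\delta)\hat r(\sigma^*)-3K$. Applying~\eqref{eq:worderr} to both words,
\[(1+\eta)\,r(\sigma)+\xi\;\ge\;(1-\delta)(1-\eta)\rho\tau-4K-\xi .\]
It follows that $r(\sigma)\ge(1-\delta-2\eta)\rho\tau-4K-2\xi$. Write $x=\rho\tau$. Since $\E[4K+2\xi]\le\Lambda/\eta$,
\[\E\,r(\sigma)\ge(1-\delta-2\eta)x-\Lambda/\eta .\]
If $x\ge\Lambda$, we take $\eta=\sqrt{\Lambda/x}$ and obtain
\begin{equation}\label{eq:phase}
(1-3\delta)x-\E\,r(\sigma)\le3\sqrt{\Lambda x}-2\delta x .
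\end{equation}
If $x<\Lambda$, then~\eqref{eq:phase} holds because $r(\sigma)\ge0$ and $x\le\sqrt{\Lambda x}$.

\medskip\noindent\textbf{Sum over the Phases.} The right side of~\eqref{eq:phase} is positive only when $x<9\Lambda/(4\delta^2)$. In that range it is at most $3\sqrt{\Lambda x}\le9\Lambda/(2\delta)$. The value of $x$ doubles from one completed phase to the next, and at most one phase is incomplete. The right sides therefore sum to at most
\[\frac{9\Lambda}{2\delta}\Big(\frac1{1-2^{-1/2}}+1\Big)\le\frac{20\Lambda}{\delta}.\]

If slot $T$ lies in phase $k$, then $T>s2^k$, and fewer than $2^{k+1}\le2\delta T$ slots have been spent on exploration. So at least $(1-2\delta)T-(K+s+1)$ of the first $T$ slots are exploitation slots. This bound is trivially true if $T$ precedes phase $0$. Using $\rho\le1$, the expected reward is at least
\[(1-5\delta)\rho T-(K+s+1)-20\Lambda/\delta .\]
Since $5\delta=\eps$ and $\rho T\ge\OPT(T)-K$,
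\[R_T^{1-\eps}\le2K+s+1+\frac{20\Lambda}\delta=O\!\left(\frac{K\log(2K)}{\eps^2}\right).\]
Each phase calls the planner once, and at most $1+\log T$ phases begin by slot $T$. \qed

\section{Proof of Regret Lower Bound, Theorem~\ref{thm:lower}}\label{app:lower}
Let $b$ be the constant from Appendix~\ref{app:hard}, let $C=8b+2$, and suppose that such a learner exists. Map a 3-CNF formula on $n$ variables to a dense list with $K\le D\le n^b$, so that $H=(D^2+1)^2\le4n^{4b}$. Let every play return reward $1$, and set $T=2^{\lceil\sqrt n\rceil}$. For large $n$ we have $T\ge H$ and
\[(\log T)^C\ge n^{4b+1}\ge6H\ge D\ge K,\]
so the learner's guarantee applies. Simulate it for $T$ slots, and accept if fewer than $T/(2H)$ slots are idle.

On a YES instance $\OPT(T)=T$, so the expected number of idle slots is $R^1_T\le T/(6H)$. By Markov's inequality we accept with probability at least $2/3$. On a NO instance, Lemma~\ref{lem:gap} gives at least $\lfloor T/H\rfloor\ge T/(2H)$ idle slots, and we always reject. The simulation takes time $\poly(T)=2^{O(\sqrt n)}$, which contradicts the randomized ETH. \qed

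\end{document}
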